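# A SHORT PROOF OF THE CONTINUITY CRITERION FOR SEQUENTIAL BARYCENTER RANDOM MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of a theorem of Hill and Monticino. The random probability measure built by sequential barycenters from base measures $\mu_0$ on $[0,1]$ and $\mu$ on $[0,1)$ is almost surely continuous if and only if $\mu_0(\{0,1\})=0=\mu(\{0\})$. The proof estimates one high moment of the largest cell mass, using only every second level of the array. Under the same condition, this estimate also shows that the measure exists, is unique, and is approximated geometrically fast by its finite truncations.

*Mathematics Subject Classification.* Primary 60G57. Secondary 60A10.

*Key words and phrases.* Sequential barycenter arrays, random distributions, atomless measures, moment bounds.

## 1. Introduction.

The aim of this article is to simplify the proof of the continuity theorem of Hill and Monticino (1998, Theorem 3.6), which is Theorem 3.2 below. (Their results are numbered here as in the preprint version.) In their construction, the mean of a distribution on $[0,1]$ is drawn from $\mu_0$. The conditional means on either side of it are then drawn from rescaled copies of $\mu$, and the procedure is repeated in every resulting cell.

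The original proof, the only one known to the author, follows Dubins and Freedman (1967). By a lemma of Mauldin, Sudderth and Williams (1992), it suffices to show that the expected sum $E_n$ of the squared cell masses at level $n$ tends to zero. However, consecutive splits of mass are dependent, and a split barely reduces this sum when the barycenter is near an end of its cell. Hill and Monticino handle this with a truncation, a uniform estimate for a double integral (their Lemma 3.7), and a recursion linking $E_n$, $E_{n-1}$ and $E_{n-2}$.

Two observations replace these steps. First, at the odd levels, the fractions $R$ of mass passed to the heavier subcell are independent and identically distributed. Second, since $R<1$, a high moment of $R$ is as small as desired, and so can outweigh the number of cells.

Both devices are classical. Bounding a maximum over a tree by a sum of powers is standard for branching random walks and multiplicative cascades (cf. Kingman (1975), Biggins (1976), and Kahane and Peyrière (1976)). Taking alternate terms is a standard way to treat one-dependent sequences (cf. Hoeffding (1963)). The contribution here is their use for this theorem. Benjamini and Schramm (2009, Lemma A.2) give a different short proof of atomlessness for cascades with independent weights, an assumption which does not hold in the present setting.

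Section 2 recovers a distribution from an array whose cell masses tend to zero. Section 3 proves the theorem. Section 4, which is not needed for the proof, treats truncation error and the discrete case. No result from the cited papers is assumed.

## 2. Sequential Barycenter Arrays.

This section is deterministic. A distribution on $[0,1]$ is identified with its distribution function $F$ on $\mathbb R$. The mass of an interval $I$ is written $F(I)$, and $\|\cdot\|$ is the supremum norm. Arrays are indexed by finite words $v$ in the letters $0$ and $1$. The length of $v$ is $|v|$, and $\emptyset$ is the empty word.

**Definition 2.1.** An **array** is a family $M=\{b_v\}$ with $a_v\le b_v\le c_v$ for all $v$, where
$$a_\emptyset=0,\quad c_\emptyset=1,\qquad a_{v0}=a_v,\quad c_{v0}=b_v=a_{v1},\quad c_{v1}=c_v .$$
The **cell** $I_v$ is $(a_v,c_v]$, with $0$ adjoined if $v$ does not contain the letter $1$. The array is the **sequential barycenter array** (SBA) of $F$ if, for all $v$,
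$$b_v=\begin{cases}\dfrac1{F(I_v)}\displaystyle\int_{I_v}x\,dF(x) & \text{if } F(I_v)>0,\\[2mm] a_v & \text{if } F(I_v)=0.\end{cases}$$

The cells of level $n$, meaning those with $|v|=n$, partition $[0,1]$. Hill and Monticino's entry $m_{n,2j-1}$ is $b_v$ for the $j$th word of length $n-1$ in lexicographic order. Their even-numbered entries repeat earlier ones.

**Definition 2.2.** An array is **strict** if $a_v<b_v<c_v$ for all $v$. In that case $b_{v0}<b_v<b_{v1}$, and its **weights** are the positive numbers given by $W_\emptyset=1$ and
$$W_{v0}=p_vW_v,\qquad W_{v1}=(1-p_v)W_v,\qquad p_v=\frac{b_{v1}-b_v}{b_{v1}-b_{v0}}. \tag{2.1}$$
Set
$$D_n=\max_{|v|=n}W_v,\qquad F_n=\sum_{|v|=n}W_v\,\delta_{b_v}.$$

The weights are the unique solution, with $W_\emptyset=1$, of
$$W_v=W_{v0}+W_{v1},\qquad W_vb_v=W_{v0}b_{v0}+W_{v1}b_{v1}. \tag{2.2}$$
If $G$ has SBA $M$, then the masses $G(I_v)$ also solve (2.2), so
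$$G(I_v)=W_v\quad\text{for all } v. \tag{2.3}$$
This is Hill and Monticino's inversion formula. The $F_n$ are the discrete approximations behind their martingale construction, and are studied further by Jara and Sing-Long (2025).

**Lemma 2.3.** *If $M$ is strict and $D_n\to0$, then $M$ is the SBA of exactly one distribution $F$. This $F$ is continuous, and $\|F-F_n\|\le D_n$ for all $n$.*

*Proof.* Two distribution functions which give mass $W_v$ to every cell $I_v$ of level $n$ differ by at most $D_n$. Indeed, on $I_v$ both lie between $s$ and $s+W_v$, where $s$ is the total weight of the level-$n$ cells to its left.

Iterating (2.2) gives
$$F_k(I_v)=W_v,\qquad \int_{I_v}x\,dF_k(x)=W_vb_v\qquad (k\ge|v|). \tag{2.4}$$
Thus $\|F_k-F_n\|\le D_n$ for $k\ge n$. So $F_k$ converges uniformly to a distribution function $F$, and $\|F-F_n\|\le D_n$.

By uniform convergence, $F_k(I)\to F(I)$ for every interval $I$. Since $\int_I x\,dF_k(x)=\int_0^1F_k(I\cap(t,1])\,dt$, both identities in (2.4) pass to the limit. Hence $M$ is the SBA of $F$. Every point of $[0,1]$ lies in a cell of level $n$ and so has mass at most $D_n$, for every $n$. Therefore $F$ is continuous.

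Finally, if $G$ also has SBA $M$, then (2.3) gives $\|G-F\|\le D_n$ for all $n$, so $G=F$. □

The next example is not used later, but it explains why existence was proved directly. Hill and Monticino's Theorem 2.12 and Corollary 2.14 (see also Jara and Sing-Long (2025, Property 2)) imply that every strict array is an SBA. This is false without a further hypothesis.

**Example 2.4.** Let $\sigma$ be the equal mixture of $\delta_{1/2}$ and the uniform distribution on $[\frac12,1]$. Put $b_\emptyset=\frac12$, let $\{b_{0v}\}$ be the SBA of the uniform distribution on $[0,\frac12]$, and let $\{b_{1v}\}$ be the SBA of $\sigma$. The resulting array is strict.

Let $v_n$ be the letter $1$ followed by $n$ zeros. By (2.3), $W_{v_n}/W_1$ is the mass of the leftmost level-$n$ cell of $\sigma$. That cell contains the atom, so $W_{v_n}\ge W_1/2$. On the other hand, the cells $I_{v_n}=(\frac12,c_{v_n}]$ lose at least half their length at each step, so they decrease to the empty set. Thus no distribution satisfies (2.3), and the array is not an SBA.

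## 3. Random SBA Distributions.

This section recalls Hill and Monticino's construction and proves their criterion.

Let $\mu_0$ and $\mu$ be probability measures on $[0,1]$ and $[0,1)$, respectively. Let $\{X_v\}$ be independent, where $X_\emptyset$ has law $\mu_0$ and every other $X_v$ has law $\mu$. Define a random array $M$ as follows. Put $b_\emptyset=X_\emptyset$. If $a_v<b_v<c_v$ and $X_{v0}X_{v1}>0$, put
$$b_{v0}=b_v-X_{v0}(b_v-a_v),\qquad b_{v1}=b_v+X_{v1}(c_v-b_v). \tag{3.1}$$
Otherwise put $b_{v0}=b_{v1}=b_v$.

**Definition 3.1.** $B_{(\mu_0,\mu)}$ is the law of the distribution whose SBA is $M$.

The existence and uniqueness of this distribution, where the criterion needs them, are part of the theorem.

**Theorem 3.2.** *Continuous distributions have $B_{(\mu_0,\mu)}$-probability one if and only if*
$$\mu_0(\{0,1\})=0=\mu(\{0\}). \tag{3.2}$$
*More precisely:*

(i) *If (3.2) holds, then almost surely $M$ is the SBA of exactly one distribution, and that distribution is continuous.*

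(ii) *If (3.2) fails, then with positive probability $M$ is the SBA of a point mass and of no other distribution.*

*Proof.* (i) Almost surely all the $X_v$ lie in $(0,1)$, so $M$ is strict by induction. By Lemma 2.3, it suffices to show that $D_n\to0$ almost surely.

Let $R_v=\max\{p_v,1-p_v\}<1$. If $v$ ends in $1$, then (3.1) gives $b_v-a_v=X_v(c_v-a_v)$, and hence
$$R_v=\frac{\max\{X_vX_{v0},\,(1-X_v)X_{v1}\}}{X_vX_{v0}+(1-X_v)X_{v1}}.$$
If $v$ ends in $0$, then $c_v-b_v=X_v(c_v-a_v)$, and the same formula holds with $X_{v0}$ and $X_{v1}$ interchanged. The triples $\{v,v0,v1\}$ with $|v|$ odd are pairwise disjoint. So the $R_v$ with $|v|$ odd are independent copies of one random variable $R$, with $0<R<1$. By dominated convergence, there is a $q\ge1$ with $E[R^q]\le\frac18$.

By (2.1), $W_v$ is at most the product of the $R_u$ over the proper prefixes $u$ of $v$ having odd length. A word of length $2n$ has $n$ such prefixes. Therefore
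$$E\big[D_{2n}^{\,q}\big]\le\sum_{|v|=2n}E\big[W_v^{\,q}\big]\le4^n\,8^{-n}=2^{-n}. \tag{3.3}$$
Since $D_n$ is nonincreasing, $D_n\to0$ almost surely.

(ii) With positive probability, $X_\emptyset\in\{0,1\}$ or $X_0=0$. On this event every $b_v$ equals $m=X_\emptyset$, so $M$ is the SBA of $\delta_m$. Any distribution with this SBA gives no mass to $(m,1]$, because $b_1=m$. Since its mean is $m$, it equals $\delta_m$. □

## 4. Applications.

**Truncation Error.** In a simulation only finitely many levels of the array can be generated. The estimate (3.3) bounds the resulting error.

**Corollary 4.1.** *Suppose (3.2) holds, and let $F$ be the distribution with SBA $M$. There is a $q\ge1$, depending only on $\mu$, such that*
$$P\big[\|F-F_{2n}\|>t\big]\le 2^{-n}t^{-q}\qquad\text{for all } n\ge0 \text{ and } t>0.$$

*Proof.* The law of $R$ depends only on $\mu$. Combine Lemma 2.3, (3.3) and Markov's inequality. □

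**Discrete Measures.** In view of Example 2.4, it is worth checking that Definition 3.1 makes sense for all base measures. When $\mu(\{0\})=0$, this follows from the proof of Theorem 3.2 by conditioning on $X_\emptyset$. The next proposition covers the remaining case. Its discreteness assertion is Hill and Monticino's Theorem 3.8(i).

**Proposition 4.2.** *If $\rho=\mu(\{0\})>0$, then almost surely $M$ is the SBA of exactly one distribution, and that distribution is discrete.*

*Proof.* The case $X_\emptyset\in\{0,1\}$ was treated above, so assume $0<X_\emptyset<1$. Call $v$ *live* if $a_v<b_v<c_v$. If $v$ is live and $X_{v0}X_{v1}>0$, then $v0$ and $v1$ are live. If $v$ is live and $X_{v0}X_{v1}=0$, call $v$ *terminal*. All entries below a terminal word $v$ equal $b_v$, and no word below it is live.

Formula (2.1) defines $W_v$ for every live word. Let $S_n$ be the total weight of the live words of length $n$. These words and their weights depend only on the $X_u$ with $|u|\le n$. Hence $E[S_{n+1}]=(1-\rho)^2E[S_n]$, and $S_n\downarrow0$ almost surely.

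Put $F=\sum_{v\text{ terminal}}W_v\delta_{b_v}$. For a live word $v$, iterate (2.2) down to level $n\ge|v|$, stopping at terminal words. This shows that $F(I_v)=W_v$ and $\int_{I_v}x\,dF(x)=W_vb_v$ hold with error at most $S_n$, and therefore hold exactly. In particular, $F$ has total mass one. On a terminal cell $I_v$, the measure $F$ is concentrated at $b_v$, which gives the constant entries below $v$. So $M$ is the SBA of $F$.

Conversely, by (2.2), any distribution with SBA $M$ gives mass $W_v$ to each live cell. On a terminal cell, $b_{v1}=b_v$ forces this mass to sit at $b_v$, as in Theorem 3.2(ii). So the distribution is $F$. □

In every case the distribution is a limit of finite sums which depend measurably on $\{X_v\}$. Thus $B_{(\mu_0,\mu)}$ is a well-defined Borel probability measure on the space of distributions on $[0,1]$ with the weak topology.
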